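\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\Mtf}{\mathcal M_{\rm tf}}
\newcommand{\Msm}{\mathcal M_{\rm sm}}
\newcommand{\cR}{\mathcal R}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\Fr}{\mathrm F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fl}{\mathfrak l}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Price of Many Agents for Set Transformers:\\ Sharp Rates in Model-Based Offline MARL}
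\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang et al.\ (2022) showed that model-based offline multi-agent reinforcement learning (MARL) with set transformers needs a sample size at most logarithmic in the number of agents $N$. We improve their theorem and determine the true dependence on $N$. For their ReLU transformer, we reduce the suboptimality gap by a factor $(1-\gamma)^{-3/2}$ and make the contributions of the depth and of $\log N$ additive. A lower bound shows that, for polynomially large $N$, the resulting rate is optimal up to a constant in the number of agents, the architecture, the horizon, the coverage and the sample size simultaneously. We then go below the logarithm in two ways. If the activation and the normalization are analytic, the same algorithm pays only $\log\log N$, at every depth, and this order is optimal as well. If the reward is Lipschitz in the states, a variant of the algorithm has a gap that is independent of $N$ for both architectures, and for very large populations its rate in the sample size $n$ improves from $n^{-1/2}$ to $n^{-1}$, up to logarithms.
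\end{abstract}

\section{Introduction}

A set transformer describes the interaction of $N$ exchangeable agents with a number of parameters that does not depend on $N$. Zhang, Liu, Wang, Tan, Yang and Wang \cite{source} used this fact to analyze cooperative offline MARL without a mean-field approximation. In their model-based setting, the next joint state is the output of an unknown transformer plus Gaussian noise. The transformer has depth $L$, token dimension $d$ and feedforward width $m$. Write $H=1/(1-\gamma)$ for the effective horizon. Given $n$ transitions with coverage coefficient $C$, their pessimistic algorithm has suboptimality gap
\begin{equation}\label{eq:old}
O\bigg(V_{\max}H^{2}\sqrt{\frac{C\,[\,mL^{2}d^{2}\log(NLmd\tilde Bn)+\log(1/\delta)\,]}{n}}\bigg)
\end{equation}
with probability $1-\delta$, where $\tilde B$ is a product of weight bounds \cite[Section 4.2.4]{source}. They attribute the $\log N$ to comparing transition kernels of $N$ agents, and they give no lower bound. This paper asks whether the logarithm is necessary, and when it can be avoided.

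There are three obstacles. (i) Already a one-parameter family of transformers contains order $\sqrt N$ transition kernels at constant total variation distance from each other. An analysis through the covering or bracketing number of the whole class of kernels therefore cannot go below $\log N$. (ii) For scalar regression, the same transformers have a generalization bound that is independent of $N$ \cite{source}. A lower bound must therefore use signals that vanish as $N$ grows, and these signals must survive the normalization layers and accumulate over the horizon. (iii) A Lipschitz reward does not make the value of a policy stable under small changes of the model, because the optimal policy may be discontinuous.

We overcome these obstacles and obtain the results in Table~\ref{tab}.

First, we find the minimax rate for the ReLU class of \cite{source}. Theorem~\ref{thm:upper} improves \eqref{eq:old} for the same algorithm under the same assumptions. Theorem~\ref{thm:lower} gives a matching lower bound for every algorithm.

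Second, we show that the logarithm is caused by nonsmoothness. With an activation such as GELU or SiLU and a smooth normalization, Theorem~\ref{thm:upper} replaces $\log N$ by $\log\log N$. Theorem~\ref{thm:lower2} shows that this order cannot be improved.

Finally, Theorem~\ref{thm:free} removes $N$ altogether when the reward is Lipschitz. It covers the ReLU class and assumes no regularity of the optimal policy. For a fixed architecture of sufficient size and a fixed small accuracy, the sample complexity in the three cases is thus $\Theta(\log N)$, $\Theta(\log\log N)$ and $O(1)$.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Gap divided by $V_{\max}$ & Lower bound\\
\midrule
ReLU, Zhang et al.\ \cite{source} & $H^2\sqrt{CmL^2d^2\log N/n}$ & none\\
ReLU, Theorem~\ref{thm:upper} & $\sqrt{HCmLd^2(L+\log N)/n}$ & matching, Theorem~\ref{thm:lower}\\
Smooth, Theorem~\ref{thm:upper} & $\sqrt{HCmLd^2(L+\log\log N)/n}$ & in $N,n,C$, Theorem~\ref{thm:lower2}\\
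Lipschitz reward, Theorem~\ref{thm:free} & $H\sqrt{CmL^2d^3/n}$ for all $N$ & \\
 & $H^2CmL^2d^2/n$ for very large $N$ & \\
\bottomrule
\end{tabular}
\caption{Weight bounds, noise level, confidence level and Lipschitz constant are fixed, and logarithms not involving $N$ are omitted. In the last two rows $C$ bounds the density ratio.}
\label{tab}
\end{table}

\medskip\noindent{\bf Technical Novelties.}
For the smooth class, we cover the parameter space at a scale that is independent of $N$ and use a Taylor polynomial of degree $O(\log N)$ on each piece. Only the logarithm of the degree enters the estimation error. For the lower bound, each agent guesses a digit of one weight, and attention reports whether some guess is right by moving the population mean by less than its noise level. The population mean then performs a random walk, which accumulates these reports over the horizon. For Lipschitz rewards, we compare the learner with a policy that simulates the optimal policy privately and matches real agents to simulated ones.

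\medskip\noindent{\bf More Related Work.}
The pessimistic algorithm originates in Uehara and Sun \cite{uehara}. Wang, Zhou, Lui and Sun \cite{wang} obtained the sharp horizon dependence of pessimistic maximum likelihood for episodic problems, in terms of the bracketing number of the model class. Our horizon factor is the discounted counterpart of theirs. The ReLU half of Theorem~\ref{thm:upper} essentially combines their insight with a careful use of the Lipschitz estimates of \cite{source}. What is new is that this rate is optimal, together with the $\log\log N$ and $N$-independent bounds, which bracketing numbers cannot give. Minimax rates for tabular offline RL are in \cite{li}, and the horizon dependence under value function approximation is studied in \cite{xi}. Model-based learning in mean-field models is studied in \cite{pasztor,makkar}. Our bounds concern the $N$-agent system itself and contain no mean-field approximation error.

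Norm-based generalization bounds for transformers appear in \cite{edelman,trauger}. Closest to our lower bound is the work of Yang, Srebro and Li \cite{yang}. They show that hard-attention transformers with $p$ unrestricted weights on $N$ tokens have VC dimension of order about $pL\log(Np)$, so that $L$ and $\log N$ multiply. We find that the two add for softmax attention with bounded weights. We borrow their idea of letting tokens enumerate bit patterns, as well as the bit extraction method of \cite{bmm,bhlm}. Counting sign patterns of polynomials in the parameters goes back to \cite{warren,gj}, and the coupling behind Theorem~\ref{thm:free} is in the spirit of propagation of chaos \cite{sznitman}.

\section{Preliminaries}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The standard normal distribution function is $\Phi$, and $\tv(P,Q)=\sup_E|P(E)-Q(E)|$. Vectors carry the Euclidean norm. For a matrix $X$ with rows $x_1,\dots,x_N$, we use the Frobenius norm $\|X\|_\Fr$ and
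\[
\|X\|_{\max}=\max_i\|x_i\|,\qquad \|X\|_\av=\frac1N\sum_i\|x_i\|.
\]
The letter $c$ denotes a positive absolute constant that may change from line to line. We assume $n\ge3$.

\medskip\noindent\textbf{Set Transformers.}
Following \cite{source}, a block maps $X\in\R^{N\times d}$ to
\[
\mathcal B(X)=\mathrm{SM}(XW_{QK}X^\top)XW_V+\mathrm{rFF}(X),\qquad
[\mathrm{rFF}(X)]_{ik}=\sum_{j=1}^m a_{kj}\,\varphi(b_{kj}^\top x_i),
\]
where $\mathrm{SM}$ is the row-wise softmax. Let $\Pi_{\rm norm}$ be a row-wise normalization, and let $d=d_{\mathcal S}+d_{\mathcal A}$. The network $F_\theta(X)$ consists of the first $d_{\mathcal S}$ columns of
\[
\mathcal B_L\circ\Pi_{\rm norm}\circ\cdots\circ\mathcal B_1\circ\Pi_{\rm norm}(X).
\]
It is equivariant under permutations of the rows. The parameter $\theta$ ranges over the set $\Theta\subset\R^p$ on which every layer satisfies
\[
|a_{kj}|\le B_a,\quad \|b_{kj}\|\le B_b,\quad \|W_{QK}\|_\Fr\le B_{QK},\quad \|W_V\|_\Fr\le B_V .
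\]
Here $p\le4mLd^2$. The four bounds exceed one, and $B$ is the largest of them. We consider two classes.
\begin{itemize}
\item The \emph{ReLU class} $\Mtf$ is the class of \cite{source}. It has $\varphi(z)=z_+$, and $\Pi_{\rm norm}$ projects each row onto the unit ball. For this class we set $\kappa=1$.
\item The \emph{smooth class} $\Msm$ has $\Pi_{\rm norm}(x)=x/\sqrt{1+x^\top x}$. For some $\kappa\ge1$, its activation satisfies $|\varphi(0)|\le\kappa$ and extends holomorphically to the strip $|\mathrm{Im}\,z|<1/\kappa$, with $|\varphi'|\le\kappa$ there. GELU, SiLU, softplus and $\tanh$ qualify with an absolute constant $\kappa$.
\end{itemize}
We write $\M$ for either class and put $\Lambda=500\kappa m\sqrt d\,B^2$.

\medskip\noindent\textbf{Offline Cooperative MARL.}
Agent $i$ has a state $s_i\in\R^{d_{\mathcal S}}$ and an action $a_i\in\mathcal A\subseteq\R^{d_{\mathcal A}}$. These are the rows of $S$ and $A$, and we write $X=[S,A]$. Under the kernel $P_F$ the next state is $F(X)+\sigma\xi$, where $\sigma>0$ and $\xi$ has independent standard normal entries. The true dynamics is $F^*$. The reward $r(S,A)\in[-R_{\max},R_{\max}]$ is known and permutation invariant. The discount factor is $\gamma\in(0,1)$, and $V_{\max}=HR_{\max}$.

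Policies may be randomized and may have memory. Let $V_F^\pi$ be the expected discounted return of $\pi$ under $P_F$ from a fixed initial state $S_0$. Let $d^\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(X_t)$ be its visitation measure under $P_{F^*}$. Given a policy class $\Pi$, fix $\pi^*\in\argmax_{\pi\in\Pi}V^\pi_{F^*}$ and define $\gap(\pi)=V_{F^*}^{\pi^*}-V_{F^*}^\pi$. The data consist of $n$ independent transitions $(X_i,S_i')$ with $X_i\sim\nu$ and $S_i'\sim P_{F^*}(\cdot\,|\,X_i)$. As in \cite{source}, we assume that maxima over policies are attained.

\section{Provable Efficiency of Transformers in Learning the Dynamics}

\subsection{Local Polynomial Approximation}

Let $\bar N=3nNd/\min\{\sigma,1\}$. The complexities of the two classes are
\begin{align*}
\fe(\Mtf)&=mLd^2\big(L\log\Lambda+\log\bar N\big),\\
\fe(\Msm)&=mLd^2\big(L\log\Lambda+\log n+\log\log\bar N\big).
\end{align*}

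\begin{proposition}\label{prop:poly}
There are integers $M,k\ge1$ with $\log M+p\log(2kn)\le c\,\fe(\M)$ and a partition of $\Theta$ into $M$ cells with the following property. For every cell and every $X$, there is a polynomial map $\theta\mapsto\tilde F_\theta(X)$ of degree at most $k$ such that, on that cell,
\[
\|F_\theta(X)-\tilde F_\theta(X)\|_\Fr\le\frac{\sigma}{n\sqrt{Nd}} .
\]
\end{proposition}

For $\Mtf$, the required accuracy is reached by shrinking the cells. For $\Msm$, the cells do not depend on $N$, and the accuracy is reached by raising the degree. The proof is in Appendix~\ref{app:poly}.

\subsection{Analysis of the Maximum Likelihood Estimate}

\begin{assumption}\label{as:real}
The true dynamics satisfies $F^*\in\M$.
\end{assumption}

The maximum likelihood estimate and the truncated error of a model $F$ are
\[
\hat F\in\argmin_{F\in\M}\sum_{i=1}^n\|S_i'-F(X_i)\|_\Fr^2,\qquad
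\ell_F(X)=\min\Big\{1,\frac{\|F(X)-F^*(X)\|_\Fr^2}{\sigma^2}\Big\}.
\]
For $\delta\in(0,1)$ and a sufficiently large absolute constant $c_1$, set
\begin{equation}\label{eq:zeta}
\zeta=c_1\,\frac{\fe(\M)+\log(1/\delta)}{n}.
\end{equation}

\begin{proposition}\label{prop:mle}
Under Assumption~\ref{as:real}, both of the following hold with probability at least $1-\delta$:
\begin{align}
\frac1n\sum_{i=1}^n\|\hat F(X_i)-F^*(X_i)\|_\Fr^2&\le\sigma^2\zeta,\label{eq:mlea}\\
\E_\nu\,\ell_F&\le\frac8n\sum_{i=1}^n\ell_F(X_i)+\zeta\quad\text{for all }F\in\M.\label{eq:mleb}
\end{align}
\end{proposition}

In particular, the expected squared total variation error of $P_{\hat F}$ under $\nu$ is at most $9\zeta$. For $\Msm$ this is doubly logarithmic in $N$, although the kernels have metric entropy of order at least $\log N$. The proof is in Appendix~\ref{app:mle}.

\section{Model-Based Offline MARL with Set Transformers}

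\subsection{Algorithm}

Write $\tv_{F,F'}(X)=\tv(P_F(\cdot\,|\,X),P_{F'}(\cdot\,|\,X))$. The algorithm of \cite{source}, with the radius \eqref{eq:zeta}, is
\begin{equation}\label{eq:alg}
\hat\pi\in\argmax_{\pi\in\Pi}\inf_{F\in\M(\zeta)}V_F^\pi,\qquad
\M(\zeta)=\Big\{F\in\M:\frac1n\sum_{i=1}^n\tv_{F,\hat F}(X_i)^2\le\zeta\Big\}.
\end{equation}
We use the same coverage coefficient as well. It is the least number $C_\M$ such that
\[
\E_{d^{\pi^*}}\tv_{F,F^*}^2\le C_\M\,\E_\nu\tv_{F,F^*}^2\quad\text{for all }F\in\M .
\]
It is at most the density ratio $C_\infty=\|\mathrm d d^{\pi^*}/\mathrm d\nu\|_\infty$.

\subsection{Bound on the Suboptimality Gap}

\begin{assumption}\label{as:cov}
The coefficient $C_\M$ is finite.
\end{assumption}

\begin{theorem}\label{thm:upper}
Let $\M$ be $\Mtf$ or $\Msm$, and suppose that Assumptions~\ref{as:real} and~\ref{as:cov} hold. With probability at least $1-\delta$, the policy in \eqref{eq:alg} satisfies
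\[
\gap(\hat\pi)\le c\,V_{\max}\sqrt{\frac{H\,C_\M\,[\fe(\M)+\log(1/\delta)]}{n}} .
\]
\end{theorem}

For $\Mtf$, this replaces $H^2$ in \eqref{eq:old} by $\sqrt H$ and divides the coefficient of $\log N$ by $L$. For $\Msm$, the gap grows only as $\sqrt{\log\log N}$. The reward, the action space and the policy class are arbitrary in both cases. The proof is in Appendix~\ref{app:upper}.

\subsection{Lower Bounds on the Suboptimality Gap}

In the next two theorems the learner knows $r$ and $\nu$, and it may output any policy. In every hard instance, $\pi^*$ is stationary, deterministic, permutation equivariant and optimal among all policies. All weights have norm at most one, so the theorems hold for every choice of weight bounds. Since $C_\M\le C_\infty$, they apply to both notions of coverage.

\begin{theorem}\label{thm:lower}
Let $m\ge64$, $L\ge10$, $d\ge24$, $d_{\mathcal S}\ge2$, $d_{\mathcal A}\ge9$, $\sigma^2\le1/d_{\mathcal S}$, $\gamma\ge1/2$, $C\ge2$ and $N\ge(mLdH)^{44}$. For every $n$, there are a finite action set, an initial state, a reward and a distribution $\nu$ such that every algorithm has, for some $F^*\in\Mtf$ with $C_\infty\le C$,
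\[
\E\,\gap(\hat\pi)\ge c\,V_{\max}\min\bigg\{1,\sqrt{\frac{H\,C\,mLd^2\,[L\log(md)+\log N]}{n}}\bigg\}.
\]
\end{theorem}

We have not optimized the numerical constants. Combining this with Theorem~\ref{thm:upper} for $\delta=1/n$, and with the trivial bound $\gap\le2V_{\max}$, gives the minimax rate.

\begin{corollary}
In the setting of Theorem~\ref{thm:lower}, suppose that $n,1/\sigma\le N^{a}$ and $B\le(md)^a$. Then the minimax expected gap over problems with $F^*\in\Mtf$ and $C_{\Mtf}\le C$ equals the lower bound of Theorem~\ref{thm:lower} up to a factor depending only on $a$. It is attained by \eqref{eq:alg}.
\end{corollary}

The next theorem shows that smoothness does not remove $N$ entirely, even for a single layer.

\begin{theorem}\label{thm:lower2}
Let $\M$ be $\Mtf$ or $\Msm$, with any $m,L\ge1$. Let $d_{\mathcal S}\ge2$, $d_{\mathcal A}\ge3$, $\mathcal A=\R^{d_{\mathcal A}}$, $\sigma\le1$, $\gamma\ge1/2$ and $C\ge2$. Let $N$ exceed a threshold that depends only on $d$ and $L$. For every $n$, there are an initial state, a reward and a distribution $\nu$ such that every algorithm has, for some $F^*\in\M$ with $C_\infty\le C$,
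\[
\E\,\gap(\hat\pi)\ge c\,R_{\max}\min\bigg\{1,\sqrt{\frac{C\,d_{\mathcal A}^2\log\log N}{n}}\bigg\}.
\]
\end{theorem}

Fix the architecture, $\sigma$, $\gamma$, $C$ and a small target accuracy. Theorems~\ref{thm:upper} and~\ref{thm:lower2} then show that $\Theta(\log\log N)$ samples are necessary and sufficient for $\Msm$. The lower bounds are proved in Appendices~\ref{app:menu}--\ref{app:lower2}.

\subsection{A Bound Independent of the Number of Agents}

The rewards in the hard instances react to displacements of order $N^{-1/2}$. The next assumption, with a fixed constant, excludes this. It holds, for example, for averages of Lipschitz individual or pairwise rewards.

\begin{assumption}\label{as:lip}
We have $C_\infty<\infty$. For some $L_r\ge1$ and all $S,S',A$,
\[
|r(S,A)-r(S',A)|\le L_rR_{\max}\|S-S'\|_\av .
\]
\end{assumption}

Let $\Pi$ be the class of all policies. Run \eqref{eq:alg} with $\M(\zeta)$ replaced by the least squares region
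\begin{equation}\label{eq:ls}
\M'(\zeta)=\Big\{F\in\M:\frac1n\sum_{i=1}^n\|F(X_i)-\hat F(X_i)\|_\Fr^2\le\sigma^2\zeta\Big\}.
\end{equation}
The following quantity does not involve $N$:
\[
\fl=L\lceil H\log n\rceil(2B+\log\Lambda)+\log(nL_r)+|\log\sigma| .
\]

\begin{theorem}\label{thm:free}
Let $\M$ be $\Mtf$ or $\Msm$, and suppose that Assumptions~\ref{as:real} and~\ref{as:lip} hold. For every $N$, with probability at least $1-2\delta$, the policy obtained from \eqref{eq:ls} satisfies the bound of Theorem~\ref{thm:upper} and
\begin{equation}\label{eq:free1}
\gap(\hat\pi)\le c\,V_{\max}\sqrt{\frac{H\,C_\infty\,[mLd^3\,\fl+\log(1/\delta)]}{n}} .
\end{equation}
If $\log N\ge c_2d\,\fl$, where $c_2$ is a sufficiently large absolute constant, then on the same event
\begin{equation}\label{eq:free2}
\gap(\hat\pi)\le c\,V_{\max}\,\frac{H\,C_\infty\,[mLd^2\,\fl+\log(1/\delta)]}{n} .
\end{equation}
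\end{theorem}

The algorithm does not use $L_r$, and the bounds depend on it only logarithmically. The horizon factor in \eqref{eq:free1} is of order $H$, which is still smaller than the factor $H^2$ in \eqref{eq:old}. The threshold for \eqref{eq:free2} is exponentially large. Below it, \eqref{eq:free1} follows from Theorem~\ref{thm:upper}. The proof is in Appendix~\ref{app:free}.

\section{Concluding Remarks}

The statistical cost of many agents in model-based offline MARL depends on regularity. It is $\log N$ for ReLU transformers, $\log\log N$ for analytic ones, and bounded when the reward is Lipschitz. As in \cite{source}, the guarantees are statistical, and we make no claim about the cost of solving \eqref{eq:alg}. We have not addressed the model-free theorem of \cite{source}. The optimal joint dependence on $m$, $L$ and $H$ remains open for the smooth class and for Lipschitz rewards.

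\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

With $x=\|F(X)-F'(X)\|_\Fr/\sigma$, we have $\tv_{F,F'}(X)=2\Phi(x/2)-1$. This function of $x$ is concave, has slope less than one, and exceeds $1/3$ at $x=1$. Hence
\begin{equation}\label{eq:tv}
\tfrac13\min\{1,x\}\le\tv_{F,F'}(X)\le\min\{1,x\}.
\end{equation}
We work on the event of Proposition~\ref{prop:mle}.

\medskip\noindent\textbf{Step 1: Control the confidence region.}
By \eqref{eq:mlea} and \eqref{eq:tv}, we have $F^*\in\M(\zeta)$. For $F\in\M(\zeta)$, the triangle inequality gives $\frac1n\sum_i\tv_{F,F^*}(X_i)^2\le4\zeta$. Then \eqref{eq:mleb} and \eqref{eq:tv} give $\E_\nu\ell_F\le c\zeta$, and so
\begin{equation}\label{eq:onpolicy}
\E_{d^{\pi^*}}\ell_F\le c\,C_\M\zeta .
\end{equation}

\noindent\textbf{Step 2: Compare the laws of trajectories.}
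We claim that every $\pi$ and $F$ satisfy
\begin{equation}\label{eq:sim}
|V^\pi_{F^*}-V_F^\pi|\le4V_{\max}\sqrt{q},\qquad\text{where }q=H\,\E_{d^\pi}\ell_F .
\end{equation}
Let $\tau$ be an independent time with $\PP(\tau=t)=(1-\gamma)\gamma^t$. Let $\PP_F$ be the law of $(\tau,X_0,\dots,X_\tau)$ under $\pi$ and $P_F$. Since $V_F^\pi=H\,\E_{\PP_F}r(X_\tau)$, it suffices to show that $\tv(\PP_{F^*},\PP_F)\le2\sqrt q$.

Call $X$ bad if $\|F(X)-F^*(X)\|_\Fr>\sigma$. Let $F'$ equal $F^*$ at bad points and $F$ elsewhere. The chain rule gives
\[
\mathrm{KL}(\PP_{F^*}\,\|\,\PP_{F'})\le\frac12\sum_{t\ge0}\gamma^{t+1}\E_{F^*}\ell_F(X_t)\le\frac q2 .
\]
By Pinsker's inequality, $\tv(\PP_{F^*},\PP_{F'})\le\sqrt q/2$. Let $E$ be the event that $X_t$ is bad for some $t<\tau$. A union bound gives $\PP_{F^*}(E)\le q$. The processes driven by $F$ and $F'$ can be coupled to agree outside $E$, so
\[
\tv(\PP_{F'},\PP_F)\le\PP_{F'}(E)\le q+\sqrt q/2 .
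\]
Thus $\tv(\PP_{F^*},\PP_F)\le\min\{1,q+\sqrt q\}\le2\sqrt q$.

\medskip\noindent\textbf{Step 3: Apply pessimism.}
Because $F^*\in\M(\zeta)$, every $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:pess}
V_{F^*}^{\hat\pi}\ge\inf_{F\in\M(\zeta)}V_F^{\hat\pi}\ge\inf_{F\in\M(\zeta)}V_F^{\pi}.
\end{equation}
Take $\pi=\pi^*$ and apply \eqref{eq:sim} and \eqref{eq:onpolicy}. \qed

\section{A Family of Hard Instances}\label{app:menu}

Both lower bounds use the following reduction. Fix an integer $D\ge1$ and a number $\Delta\in(0,1/4]$. Put
\[
\varsigma=\sigma/\sqrt N,\qquad h=\Delta\varsigma,\qquad S_0=0,\qquad S(\mu)=\mu\,\one e_1^\top+\sigma\xi .
\]
Thus $S(\mu)$ is a random state in which every agent has mean $\mu e_1$. The \emph{context} of a state is
\[
\mathsf c(S)=\Big\lceil D\,\Phi\Big(\frac1{\sigma\sqrt N}\sum_is_{i,2}\Big)\Big\rceil\in[D].
\]
The context of $S(\mu)$ is uniform on $[D]$ and depends only on the second column of $\xi$.

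A \emph{menu system} consists of the following objects.
\begin{itemize}
\item Models $F_\omega(S,A)=\mu_\omega(S,A)\,\one e_1^\top$ in $\M$, indexed by $\omega\in\{0,1\}^D$.
\item A permutation invariant set of states $\cR$ with $0\notin\cR$.
\item Permutation invariant functions $y$ and $g$ of the state, with $g\in[h/2,h]$ on $\cR$ and $g=0$ elsewhere.
\item Permutation equivariant maps $A^0,A^1$ from states to joint actions. We call $\{A^0(S),A^1(S)\}$ the menu at $S$.
\end{itemize}
Only the models depend on $\omega$, and we require
\begin{equation}\label{eq:menu}
\mu_\omega(S,A^v(S))=y(S)+g(S)\,\ind\{v=\omega_{\mathsf c(S)}\}\qquad\text{for all }\omega,S,v.
\end{equation}
This forces $A^0(S)\ne A^1(S)$ on $\cR$. Let $\pi_\omega$ be the policy that plays $A^{v}(S)$ with $v=\omega_{\mathsf c(S)}$.

\medskip\noindent\textbf{The reward.}
We use potential-based shaping \cite{ng}. Given a bounded permutation invariant function $U$, let $\bar U(\mu)=\E\,U(S(\mu))$ and
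\begin{equation}\label{eq:reward}
r(S,A)=U(S)-\gamma\bar U(y(S)+g(S))-\frac{R_{\max}}2\,\ind\{A\text{ is off the menu at }S\}.
\end{equation}
This reward is permutation invariant and does not depend on $\omega$. By telescoping, every policy satisfies
\begin{equation}\label{eq:tele}
U(0)-V^\pi_{F_\omega}=\sum_{t\ge0}\gamma^t\,\E\,\loss_\omega(S_t,A_t),
\end{equation}
where
\[
\loss_\omega(S,A)=\gamma\big[\bar U(y(S)+g(S))-\bar U(\mu_\omega(S,A))\big]+\frac{R_{\max}}2\,\ind\{A\text{ is off the menu at }S\}.
\]
The loss of $\pi_\omega$ is zero. In each application we check that $|r|\le R_{\max}$ and $\loss_\omega\ge0$. It follows that $\pi_\omega$ is optimal and that \eqref{eq:tele} equals $\gap(\pi)$.

\medskip\noindent\textbf{The data.}
By \eqref{eq:menu}, the state marginal of the visitation measure of $\pi_\omega$ under $F_\omega$ does not depend on $\omega$. Draw $S$ from this marginal and an independent uniform bit $v$, and let $\nu_1$ be the law of $(S,A^v(S))$. Let $\nu$ be the mixture of $\nu_1$, with weight $2/C$, and the point mass at $(0,A^0(0))$. Then $d^{\pi_\omega}\le2\nu_1\le C\nu$ for every $\omega$.

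Call step $t$ \emph{correct} if $S_t\in\cR$ and $A_t=\pi_\omega(S_t)$. The next lemma is Assouad's argument \cite{tsybakov}.

\begin{lemma}\label{lem:test}
Suppose that $\Delta^2\le CD/(16n)$. Draw $\omega$ uniformly, run any algorithm on data from $F_\omega$, and execute its output under $F_\omega$.
\begin{itemize}
\item[(a)] The probability that $A_0$ is on the menu and step $1$ is correct is at most $5/8$.
\item[(b)] Suppose also that $|\mu_\omega-\mu_{\omega'}|\le h$ everywhere, for all $\omega,\omega'$. Then for $1\le t\le1/(8\Delta^2)$, step $t$ is correct with probability at most $5/8$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\omega'$ be $\omega$ with bit $j$ flipped. A shift of the common mean by at most $h$ contributes at most $Nh^2/(2\sigma^2)=\Delta^2/2$ to the KL divergence. Under $\nu$, the two means differ only if $S\in\cR$ and $\mathsf c(S)=j$, which has probability at most $2/(CD)$. The laws of the two datasets therefore have divergence at most $n\Delta^2/(CD)\le1/16$.

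For (b), consider the joint law of the data, the internal randomness and the trajectory up to $A_t$, conditioned on $\mathsf c(S_t)=j$. The conditioning changes only the law of the second column of the noise at time $t$. It does so in the same way under both models, whose means differ only in the first column. By the chain rule, the two conditional laws have divergence at most $1/16+t\Delta^2/2\le1/8$. Their total variation distance is thus at most $1/4$. Given $\mathsf c(S_t)=j$, step $t$ cannot be correct for both $\omega$ and $\omega'$. Hence the two conditional probabilities of a correct step sum to at most $5/4$. Averaging over $\omega$ and $j$ proves (b).

For (a), note that $S_1=S(y(0))$ whenever $A_0$ is on the menu. We may therefore replace the first transition by $S_1=S(y(0))$ for every $A_0$, without changing the probability in question. This transition contributes no divergence, and the same argument applies.
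\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The proof has five steps. We define a statistic $y$ that behaves like a random walk, build a transformer that stores a large table, derive a menu system from it, choose the potential $U$, and sum the losses.

\medskip\noindent\textbf{Step 1: Define the population statistic.}
All individual actions will be unit vectors. The first normalization then multiplies row $i$ by $\lambda(s_i)$, where $\lambda(s)=(1+\|s\|^2)^{-1/2}$. Put $\bar\lambda(S)=\frac1N\sum_i\lambda(s_i)$.

For an individual state $s=(x,s')$ with first coordinate $x$, let $\phi(s)=\lambda(s)x$. Direct differentiation gives
\[
\|\nabla\phi\|\le1,\qquad \partial_x\phi=(1+\|s'\|^2)\lambda^3\in[\lambda^3,1],\qquad|\partial_x^2\phi|\le3 .
\]
For $s\sim\mathcal N(0,\sigma^2I)$, let $G=1/\E\,\partial_x\phi(s)$. Jensen's inequality and $d_{\mathcal S}\sigma^2\le1$ give $\E\lambda(s)^3\ge2^{-3/2}$, so $1\le G\le3$. Define
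\[
y(S)=\frac GN\sum_i\phi(s_i),\qquad\chi(\mu)=\E\,y(S(\mu)).
\]
Then $\chi$ is odd, and
\begin{equation}\label{eq:chi}
\chi'(0)=1,\qquad0\le\chi'\le1,\qquad|\chi''|\le9,\qquad\mathrm{Var}\,y(S(\mu))\le9\varsigma^2 .
\end{equation}
To see that $\chi'\le1$, note that $\partial_x\phi$ is a decreasing function of $|x|$, and that a Gaussian gives a centered interval the most mass when its mean is zero. The variance bound is the Gaussian Poincar\'e inequality.

\medskip\noindent\textbf{Step 2: Store a table in a transformer.}
Let $K\ge2$ be a power of two. Put
\[
d'=\lfloor d/4\rfloor,\qquad Q=md'\lfloor L/4\rfloor,\qquad Z=mLdK .
\]
We allow two choices of an integer $J$. We may always take $J=1$. We may take $J=\lfloor L/8\rfloor$ if
\begin{equation}\label{eq:K}
16K^2\le m\quad\text{or}\quad1024K^4\le d'.
\end{equation}
An \emph{address} is a triple $\iota=(q,k,j)\in[Q]\times[d']\times[J]$. A \emph{table} $z$ assigns a digit $z_\iota\in\{0,\dots,K-1\}$ to each address.

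There is one individual action for each address $\iota$ and each \emph{guess} $\tau\in\{0,\dots,K\}$. Its first eight coordinates are
\[
Z^{-3}(1,q,q^2,k,k^2,j,j^2,\tau).
\]
Its ninth coordinate is chosen to make it a unit vector, and the remaining coordinates are zero. If agent $i$ plays $(\iota_i,\tau_i)$, let
\[
\bar M(S,A)=\frac1N\sum_i\lambda(s_i)\,\ind\{\tau_i=z_{\iota_i}\}.
\]

\begin{lemma}\label{lem:net}
Suppose that $Kh\le Z^{-10}/4$. For every table $z$, the class $\Mtf$ contains a model $\mu_z\one e_1^\top$, with all weights of norm at most one, such that
\[
\mu_z(S,A)=y(S)+h\min\{K\bar M(S,A),\bar\lambda(S)\}\qquad\text{for all }S,A.
\]
\end{lemma}

\begin{proof}
Say that a coordinate \emph{stores} $x$ if its value for agent $i$ is $Z^{-3}\lambda(s_i)x$. Here $x$ may depend on the action of agent $i$. ReLU is positively homogeneous, so rFF units act directly on stored values. Attention is switched off by $W_V=0$ in all layers except layer $L-1$, and unused coordinates are set to zero.

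A nonnegative coordinate is copied to the next layer by one unit, and a signed coordinate by two. In this way we carry along the eight stored entries of the action, a coordinate with actual value $\phi(s_i)/2$, and each intermediate result for as long as it is needed. Define
\[
x_{q,k}^{(j)}=\sum_{l=j}^J2z_{q,k,l}(2K)^{j-l-1}\in[0,1),\qquad x_{q,k}^{(J+1)}=0 .
\]
Then $2Kx^{(j)}_{q,k}=2z_{q,k,j}+x^{(j+1)}_{q,k}$.

\emph{(i) Decode $k$, in one layer.} For each $k'\in[d']$, one coordinate stores
\[
Z^{-3}\big(1-(k-k')^2\big)_+=Z^{-3}\,\ind\{k=k'\}.
\]
The preactivation is linear in $(1,k,k^2)$, with weight norm at most $Z^{-3}(d'+1)^2\le1$.

\emph{(ii) Read the memory, in $\lfloor L/4\rfloor+1$ layers.} Use $d'$ scratch coordinates. Over $\lfloor L/4\rfloor$ layers they have $Q$ units in total, which we index by $q'$ and give outer weight one. Unit $q'$ computes the stored value
\[
Z^{-4}\big(x^{(1)}_{q',k}-(q-q')^2\big)_+=Z^{-4}x^{(1)}_{q,k}\,\ind\{q=q'\}.
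\]
It has weight $Z^{-1}x^{(1)}_{q',k'}$ on coordinate $k'$ of part (i), and its other weights are on $(1,q,q^2)$. Its weight norm is at most $d'/Z+Z^{-4}(Q+1)^2\le1$. After each of these layers, a register, initially zero, adds $Z^{-1}$ times the sum of the scratch coordinates to itself. At the end it stores $Z^{-5}x^{(1)}_{q,k}$.

\emph{(iii) Select position $j$, in at most $2J$ layers.} At the start of round $j'\in[J]$, the register stores $Z^{-5}x$ with $x=x^{(j')}_{q,k}$. A second register, initially zero, adds
\[
\tfrac12Z^{-5}\big(x-(j-j')^2\big)_+
\]
to itself. After round $J$ it stores $\frac12Z^{-5}x^{(j)}_{q,k}$. If $j'<J$, the first register is updated by
\[
x^{(j'+1)}_{q,k}=2Kx_+-4K\sum_{l=1}^{K-1}\Big[\Big(x-\frac{2l-1}{2K}\Big)_+-\Big(x-\frac lK\Big)_+\Big].
\]
This is a combination of $2K-1$ terms of the form $\frac12(x-\vartheta)_+$, with $\vartheta\in[0,1]$ and integer coefficients of size at most $8K$. At scale $Z^{-5}$, each term is computed by a unit of weight norm at most one.

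If $16K^2\le m$, we realize the coefficients in one layer by repeating units with outer weights $\pm1$. If $1024K^4\le d'$, we use two layers. The first writes each term into $\lfloor d'/(2K)\rfloor\ge d'/(4K)$ scratch coordinates. The second forms the nonnegative combination with a single unit. Each weight of this unit has size at most $32K^2/d'$, so its weight norm is at most $32K^2/\sqrt{d'}\le1$.

\emph{(iv) Test the guess, in one layer.} The number $v=2Kx^{(j)}_{q,k}-2\tau$ lies in $2(z_\iota-\tau)+[0,1)$. Hence
\[
(v+1)_+-v_+-(v-1)_++(v-2)_+=\ind\{\tau=z_\iota\}.
\]
Four units, each of weight norm at most $4K/Z^2+4Z^{-7}\le1$, produce a coordinate storing $Z^{-7}\ind\{\tau=z_\iota\}$.

\emph{(v) Aggregate, in layers $L-1$ and $L$.} In layer $L-1$, set rFF and $W_{QK}$ to zero, so that attention averages over the agents. Let $W_V$ be one half of the projection onto three coordinates, chosen so that every agent receives
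\[
u_1=\frac{y(S)}{4G},\qquad u_2=\tfrac12Z^{-3}\bar\lambda,\qquad u_3=\tfrac12Z^{-10}\bar M .
\]
In layer $L$, the first output coordinate is
\[
12\cdot\frac G3\big[(u_1)_+-(-u_1)_+\big]+(2KhZ^{10}u_3)_+-(2KhZ^{10}u_3-2hZ^3u_2)_+=\mu_z .
\]
This uses $26$ units with weights of norm at most one. All other output coordinates are zero.

The construction needs $\lfloor L/4\rfloor+2J+5\le L$ layers and $2d'+12\le d$ coordinates. Spare layers only copy. All stored values are at most $Z^2$, so every hidden row has norm at most $1/2+\sqrt d/Z\le1$. The intermediate projections therefore act as the identity.
\end{proof}

\noindent\textbf{Step 3: Construct the menu system.}
Identify a table with the string $\omega$ of its $D=Qd'J\log_2K$ bits, and set
\[
\Delta^2=\frac1{16}\min\Big\{\frac{CD}n,\frac1H\Big\}.
\]
We consider two choices. In the first, $J=1$ and $K$ is the largest power of two not exceeding $N^{1/44}$. In the second, $J=\lfloor L/8\rfloor$ and $K$ is the largest power of two satisfying \eqref{eq:K}. In both cases $K\ge2$ and $Z\le N^{1/22}$. Since $h\le1/(4\sqrt N)$, Lemma~\ref{lem:net} applies. Taking the choice with the larger $D$ gives
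\begin{equation}\label{eq:D}
D\ge c\,mLd^2\,[L\log(md)+\log N].
\end{equation}

Let $\cR$ be the set of states for which the $\lambda(s_i)$ are distinct and $\bar\lambda\ge1/2$. Let $g=h\bar\lambda$ on $\cR$ and $g=0$ elsewhere. Outside $\cR$, both menu actions let all agents use one fixed address and the guess $K$, which is never right.

For $S\in\cR$, the context specifies an address $\iota$ and a bit position. In $A^v(S)$, every agent uses the address $\iota$. The $K/2$ digits whose bit in that position equals $v$ are assigned cyclically as guesses, in decreasing order of $\lambda(s_i)$.

If $v\ne\omega_{\mathsf c(S)}$, no guess is right and $\bar M=0$. Otherwise, one of the first $K/2$ agents is right, and so is every $(K/2)$-th agent after it. As the weights decrease and are at most one,
\[
N\bar M\ge\frac{N\bar\lambda-K/2}{K/2}\ge\frac{N\bar\lambda}K ,
\]
where we used $N\bar\lambda\ge N/2\ge K$. This proves \eqref{eq:menu}. Moreover, every joint action satisfies
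\begin{equation}\label{eq:range}
y(S)\le\mu_\omega(S,A)\le y(S)+h .
\end{equation}

\noindent\textbf{Step 4: Choose the potential.}
Put $w=16\varsigma\sqrt H$ and $\alpha=V_{\max}/8$. Our assumptions give $H\ge2$, $w\le1/(72H)$ and $h/w\le1/(16H)$. Let $u$ be the odd function with $u'(x)=\min\{1,(3-|x|)_+\}$, and set
\[
U(S)=\alpha\,u(y(S)/w).
\]
Note that $|u|\le5/2$ and that $u$ and $u'$ are $1$-Lipschitz.

We first bound the reward. Abbreviate $y=y(S)$ and $g=g(S)$. By \eqref{eq:chi},
\begin{align*}
\big|\bar U(y+g)/\alpha-u(\chi(y+g)/w)\big|&\le\frac{9\varsigma^2}{2w^2}=\frac9{512H},\\
\big|u(\chi(y+g)/w)-u(\chi(y)/w)\big|&\le\frac hw\le\frac1{16H},\\
\big|u(\chi(y)/w)-u(y/w)\big|&\le72w\le\frac1H .
\end{align*}
For $|y|\le4w$, the last line follows from $|\chi(y)-y|\le9y^2/2$. For $|y|>4w$, we have $|\chi(y)|\ge\chi(4w)\ge3w$, so the two values of $u$ coincide. Also $(1-\gamma)|\bar U|\le5\alpha/(2H)$. Adding these bounds gives
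\[
|U(S)-\gamma\bar U(y+g)|\le4\alpha/H=R_{\max}/2 .
\]
Hence the reward \eqref{eq:reward} satisfies $|r|\le R_{\max}$.

Next we bound the loss. Let $Y=y(S(\mu))$. Its derivative $\dot Y$ in $\mu$, for fixed noise, lies in $[0,3]$ and has mean $\chi'(\mu)$. Therefore
\[
\bar U'(\mu)=\frac\alpha w\,\E[u'(Y/w)\dot Y]\in[0,\alpha/w].
\]
If $|\mu|\le3w/2$, then $\chi'(\mu)\ge1-14w$, and Chebyshev's inequality gives $\PP(|Y|>2w)\le36\varsigma^2/w^2\le9/128$. For such $\mu$,
\[
\bar U'(\mu)\ge\frac\alpha w\Big(1-14w-\frac{27}{128}\Big)\ge\frac\alpha{2w}.
\]
Actions on the menu have nonnegative loss, since $\bar U$ is nondecreasing. By \eqref{eq:range}, actions off the menu have loss at least $R_{\max}/2-\alpha h/w\ge R_{\max}/4$. If $S\in\cR$ and $|y(S)|\le w$, the wrong menu action has loss at least $\gamma\cdot\frac h2\cdot\frac\alpha{2w}$. At such states,
\begin{equation}\label{eq:losslb}
\loss_\omega(S,A)\ge\frac{\alpha h}{8w}=\frac{V_{\max}\Delta}{1024\sqrt H}\qquad\text{for every }A\ne\pi_\omega(S).
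\end{equation}

\noindent\textbf{Step 5: Sum the losses.}
Execute the learned policy. Let $y_t=y(S_t)$, and let $\mu_t$ be the common mean from which $S_t$ is drawn. By \eqref{eq:chi} and \eqref{eq:range},
\[
\|\mu_{t+1}\|_{L^2}\le\|y_t\|_{L^2}+h,\qquad\|y_{t+1}\|_{L^2}^2\le\|\mu_{t+1}\|_{L^2}^2+9\varsigma^2 .
\]
Since $y_0=0$, induction bounds both $\|y_t\|_{L^2}$ and $\|\mu_t\|_{L^2}$ by $th+3\varsigma\sqrt t$. For $1\le t\le H$ this is at most $w/4$, and so $\PP(|y_t|>w)\le1/16$.

If $|\mu|\le1/2$, Jensen's inequality gives $\E\bar\lambda(S(\mu))\ge2/3$. Chebyshev's inequality then gives $\PP(S(\mu)\notin\cR)\le9/N$. Thus, for $1\le t\le H$,
\[
\PP(S_t\notin\cR)\le9/N+\PP(|\mu_t|>1/2)\le9/N+w^2/4\le1/16 .
\]
Lemma~\ref{lem:test}(b) applies by \eqref{eq:range}. For uniform $\omega$, the loss \eqref{eq:losslb} is therefore incurred at each such step with probability at least $1-5/8-1/8=1/4$. Finally, $\sum_{1\le t\le H}\gamma^t\ge H/8$ for $H\ge2$. By \eqref{eq:tele}, the average gap is at least
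\[
c\,V_{\max}\sqrt H\Delta=c\,V_{\max}\min\{1,\sqrt{HCD/n}\}.
\]
Substituting \eqref{eq:D} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower2}}\label{app:lower2}

Put $d'=\lfloor(d_{\mathcal A}-1)/2\rfloor$. Let $K$ be the largest power of two not exceeding $\sqrt{\log N}$. For $N$ large in terms of $d$ and $L$, we have $K\ge2$, $N\ge L$ and $(12d'K^2)^K\le\sqrt N$. Identify a table $z\in\{0,\dots,K-1\}^{d'\times d'}$ with the string $\omega$ of its bits, and set
\[
D=d'^2\log_2K\ge c\,d_{\mathcal A}^2\log\log N,\qquad\Delta^2=\tfrac1{16}\min\{1,CD/n\}.
\]

\noindent\textbf{Step 1: Define the models.}
Within the action coordinates, designate a query block and a key block of size $d'$ each, and one value coordinate. Set all rFF weights to zero. In the first layer, the only nonzero block of $W_{QK}$ is the query--key block, with entries $z_{kl}/(d'K)$. The matrix $W_V$ copies the value coordinate to coordinate one. Each later layer has $W_{QK}=0$ and $W_V=e_1e_1^\top$. All weights have norm at most one.

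For $L\ge2$, the output has the form $\mu_\omega\one e_1^\top$ required in Appendix~\ref{app:menu}. For $L=1$, it has this form whenever all agents have the same normalized query, as they will on the menu. Off the menu, we read $\bar U(\mu_\omega(S,A))$ as $\E\,U(F_\omega(S,A)+\sigma\xi)$. This changes neither \eqref{eq:tele} nor the proof of Lemma~\ref{lem:test}(a).

Suppose that the first block outputs $f\,\one e_1^\top$ with $|f|\le1$. The final mean is then $f$ for $\Mtf$, and $f/\sqrt{1+(L-1)f^2}$ for $\Msm$. Since $Lh^2\le1/16$, in either case there is $h'\in[h,2h]$ such that $f=h'$ gives the final mean $h$.

\medskip\noindent\textbf{Step 2: Construct the menu by interpolation.}
For any individual state $s$ and any $\tilde a$ with $\|\tilde a\|<1$, some action makes the action part of $\Pi_{\rm norm}([s,a])$ equal to $\tilde a$. Indeed, for $\Mtf$ and $\Msm$ respectively, take
\[
a=\tilde a\max\Big\{1,\frac{\|s\|}{\sqrt{1-\|\tilde a\|^2}}\Big\}\qquad\text{and}\qquad a=\tilde a\sqrt{\frac{1+\|s\|^2}{1-\|\tilde a\|^2}} .
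\]
It therefore suffices to specify normalized actions.

Let $\cR$ be the set of states with distinct rows. Let $y=0$, and let $g=h$ on $\cR$ and $g=0$ elsewhere. Outside $\cR$, take $A^0=A^1=0$, which gives the mean zero.

On $\cR$, order the agents lexicographically and assign them the types $j=0,\dots,K-1$ cyclically. Type $j$ has $N_j\ge N/(2K)$ agents. The context specifies an entry $(k,l)$ of the table and a bit position. In $A^v(S)$, an agent of type $j$ has normalized query $e_k/2$, key $je_l/(2K)$ and value $u_j$, to be chosen. If $z_{kl}=\tau$, the first block outputs
\[
f(\tau)=\frac{\sum_jN_ju_jx_\tau^{\,j}}{\sum_jN_jx_\tau^{\,j}},\qquad x_\tau=\exp\Big(\frac{\tau}{4d'K^2}\Big).
\]
The denominator lies in $[N,2N]$. The nodes $x_0,\dots,x_{K-1}$ lie in $[1,2]$ and are at least $1/(4d'K^2)$ apart.

Choose the numerator by Lagrange interpolation, so that $f(\tau)=h'$ when the specified bit of $\tau$ is $v$, and $f(\tau)=0$ otherwise. This choice does not depend on the table. Each Lagrange basis polynomial has coefficients of size at most $(12d'K^2)^{K-1}$. Hence
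\[
|u_j|\le\frac{2K}N\cdot K\cdot2Nh'\,(12d'K^2)^{K-1}\le\frac{h'\sqrt N}3\le\frac12 .
\]
The normalized actions thus have norm less than one, and \eqref{eq:menu} holds.

\medskip\noindent\textbf{Step 3: Bound the gap.}
Let $U(S)=\frac14R_{\max}\ind\{\sum_is_{i,1}>0\}$, so that $\bar U(\mu)=\frac14R_{\max}\Phi(\mu/\varsigma)$. Then $|r|\le R_{\max}$, all losses are nonnegative, and actions off the menu have loss at least $R_{\max}/4$. On $\cR$, the wrong menu action has loss
\[
\frac{\gamma R_{\max}}4\Big(\Phi(\Delta)-\frac12\Big)\ge\frac{R_{\max}\Delta}{24}.
\]
We have $S_1\in\cR$ almost surely. By Lemma~\ref{lem:test}(a), a loss of at least this size occurs at step $0$ or step $1$ with probability at least $3/8$. By \eqref{eq:tele}, the average gap is at least $cR_{\max}\Delta$. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

On the event of Proposition~\ref{prop:mle}, we have $F^*\in\M'(\zeta)\subseteq\M(\zeta)$. The proof of Theorem~\ref{thm:upper}, including \eqref{eq:pess}, therefore applies to $\M'(\zeta)$. If $\log N<c_2d\,\fl$, then $\fe(\M)\le c\,mLd^3\fl$, and \eqref{eq:free1} follows. Otherwise \eqref{eq:free1} follows from \eqref{eq:free2} and $\gap\le2V_{\max}$.

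It remains to prove \eqref{eq:free2}. We may assume $\log(1/\delta)\le n$, since the claim is trivial otherwise. Put
\[
T=\lceil H\log n\rceil,\qquad\Gamma=(\Lambda e^{2B})^L,\qquad\epsilon=e^{-\fl}.
\]
Then $L_r\epsilon\,\Gamma^T\le1/n$ and $N\ge\epsilon^{-c_2d}$. Each of $m,L,d,n,\Lambda,\sigma,1/\sigma$ is at most $1/\epsilon$.

\medskip\noindent\textbf{Step 1: Show that large prediction errors are rare.}
We have $n\zeta\le\epsilon^{-c}\log N$. For $c_2$ large, every $F\in\M'(\zeta)$ and every sample point thus satisfy
\[
\|F(X_i)-F^*(X_i)\|_\av\le N^{-1/2}\|F(X_i)-F^*(X_i)\|_\Fr\le2\sigma\sqrt{n\zeta/N}\le\epsilon .
\]
By Lemma~\ref{lem:pert} and \eqref{eq:vol}, the class $\M$ has an $\epsilon$-net of size at most $e^{3p\fl}$ in the metric $\sup_X\|F(X)-F'(X)\|_{\max}$. Let $q=[3p\,\fl+\log(1/\delta)]/n$. A fixed set of $\nu$-measure more than $q$ is missed by the sample with probability at most $e^{-nq}$. So, with probability at least $1-\delta$, every net point whose $\|\cdot\|_\av$-errors on the sample are at most $2\epsilon$ has error above $2\epsilon$ on a set of $\nu$-measure at most $q$. Consequently, for all $F\in\M'(\zeta)$,
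\begin{equation}\label{eq:bad}
\nu(E_F)\le q,\qquad\text{where }E_F=\{X:\|F(X)-F^*(X)\|_\av>3\epsilon\}.
\end{equation}

\noindent\textbf{Step 2: Show that every $F\in\M$ is $\Gamma$-Lipschitz in $\|\cdot\|_\av$.}
Both normalizations are $1$-Lipschitz on each row. On rows in the unit ball, the attention weights satisfy $p_{ij}\le e^{2B}/N$. The values $v_j=W_V^\top x_j$ have norm at most $B$. In a direction $\dot X$, the derivative of the score of the pair $(i,j)$ has size at most $B(\|\dot x_i\|+\|\dot x_j\|)$. The derivative of row $i$ of the attention output therefore has norm at most
\[
\sum_jp_{ij}\Big[B\|\dot x_j\|+2B^2\big(\|\dot x_i\|+\|\dot x_j\|\big)\Big].
\]
The average over $i$ is at most $5B^2e^{2B}\|\dot X\|_\av$. The map rFF is $\kappa m\sqrt dB^2$-Lipschitz on each row. Thus each block is $\Lambda e^{2B}$-Lipschitz.

\medskip\noindent\textbf{Step 3: Match two independent populations.}
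Every row of $F^*(X)$ has norm at most $\Lambda$. Let $Y$ and $Y'$ be independent draws from $P_{F^*}(\cdot\,|\,X)$. We claim that
\begin{equation}\label{eq:match}
\E\min_\psi\|Y-\psi(Y')\|_\av\le4\epsilon ,
\end{equation}
where $\psi$ ranges over the row permutations.

Each row has second moment at most $b^2=\Lambda^2+d\sigma^2$. Partition the ball of radius $b^2/\epsilon$ into $J\le(1+4b^2/\epsilon^2)^d$ cells of diameter at most $\epsilon$. Match as many rows as possible within each cell, and pair the leftover rows arbitrarily. If $n_j$ and $n_j'$ are the two counts in cell $j$, then $\E(n_j-n_j')_+\le\sqrt{\E n_j}$ by independence of the rows. Markov's inequality bounds the expected fraction of rows outside the ball by $\epsilon^2/b^2$. The expected fraction of leftover rows is therefore at most
\[
\epsilon^2/b^2+\sqrt{J/N}\le2\epsilon^2/b^2
\]
for $c_2$ large. By the Cauchy--Schwarz inequality, these rows contribute at most $2b\cdot\sqrt2\,\epsilon/b<3\epsilon$. This proves \eqref{eq:match}.

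\medskip\noindent\textbf{Step 4: Construct a policy that is good in every plausible model.}
The policy $\pi^\circ$ privately generates a trajectory $\tilde X_t=[\tilde S_t,\tilde A_t]$ of $\pi^*$ under $F^*$, using independent noise. At time $t$ it finds a permutation $\psi_t$ that minimizes
\[
\rho_t=\|S_t-\psi_t(\tilde S_t)\|_\av ,
\]
and it plays $\psi_t(\tilde A_t)$. This policy belongs to $\Pi$ and is used only in the analysis.

Execute $\pi^\circ$ under any $F\in\M'(\zeta)$. Let $G_t$ be the event that $\tilde X_s\notin E_F$ for all $s<t$. Let $Y=\psi_t(F^*(\tilde X_t))+\sigma\xi$, where $\sigma\xi$ is the noise in the real transition from $S_t$. By equivariance and Step 2, on $G_{t+1}$ we have
\[
\|S_{t+1}-Y\|_\av\le\Gamma\rho_t+3\epsilon .
\]
Condition on both trajectories up to time $t$. This determines $G_{t+1}$. Up to a permutation, $Y$ and $\tilde S_{t+1}$ are then independent draws from $P_{F^*}(\cdot\,|\,\tilde X_t)$. By \eqref{eq:match},
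\[
\E[\rho_{t+1}\ind_{G_{t+1}}]\le\Gamma\,\E[\rho_t\ind_{G_t}]+7\epsilon .
\]
Since $\rho_0=0$, we obtain $L_r\E[\rho_t\ind_{G_t}]\le7L_r\epsilon\Gamma^t\le7/n$ for $t\le T$.

By permutation invariance and Assumption~\ref{as:lip}, the real and simulated rewards at time $t$ differ by at most $L_rR_{\max}\rho_t$. Therefore
\begin{align*}
V_{F^*}^{\pi^*}-V_F^{\pi^\circ}
&\le\frac{7V_{\max}}n+2V_{\max}\gamma^T+2R_{\max}\sum_{t\ge0}\gamma^t\sum_{s<t}\PP(\tilde X_s\in E_F)\\
&\le\frac{9V_{\max}}n+2V_{\max}H\,d^{\pi^*}(E_F).
\end{align*}
By \eqref{eq:bad}, $d^{\pi^*}(E_F)\le C_\infty q$. The policy $\pi^\circ$ does not depend on $F$, so \eqref{eq:pess} with $\pi=\pi^\circ$ proves \eqref{eq:free2}. \qed

\section{Proofs of Supporting Propositions}

\subsection{Proof of Proposition~\ref{prop:poly}}\label{app:poly}

Let $\|\theta\|$ be the largest of the numbers $|a_{kj}|$, $\|b_{kj}\|$, $\|W_{QK}\|_\Fr$ and $\|W_V\|_\Fr$ over all layers. By comparing volumes, for $\rho\le1$ the set $\Theta$ contains a $\rho$-net in this norm of size
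\begin{equation}\label{eq:vol}
M\le(3B/\rho)^p .
\end{equation}
The real case of the next lemma is a version of the perturbation bound in \cite{source}. For complex parameters, all formulas defining the network keep the ordinary transpose, and norms are Hermitian.

\begin{lemma}\label{lem:pert}
Let $\theta\in\Theta$ and $\|\tilde\theta-\theta\|\le\Lambda^{-L}$, where $\tilde\theta$ is real for $\Mtf$ and may be complex for $\Msm$. Then every real $X$ satisfies
\[
\|F_{\tilde\theta}(X)-F_\theta(X)\|_{\max}\le\Lambda^L\|\tilde\theta-\theta\| .
\]
For $\Msm$, the map $\tilde\theta\mapsto F_{\tilde\theta}(X)$ is holomorphic in a neighborhood of this ball.
\end{lemma}

\begin{proof}
Consider one block with real parameters from $\Theta$ and real input rows of norm at most one. Perturb the parameters and each input row by at most $\epsilon\le1/\Lambda$. Each score $x_i^\top W_{QK}x_j$ moves by at most $(1+\epsilon)^2(B+\epsilon)-B\le7B\epsilon$. Each value vector and each preactivation moves by at most $3B\epsilon$.

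Fix a row, with attention weights $p_j$ and score changes $t_j$. The new weights are $\tilde p_j=p_je^{t_j}/z$, where $z=\sum_lp_le^{t_l}$. Both $|e^{t_j}-1|$ and $|z-1|$ are at most $14B\epsilon<1/2$. Hence $\sum_j|\tilde p_j-p_j|\le56B\epsilon$. The new values have norm at most $2B$, so the attention output moves by at most $115B^2\epsilon$.

The preactivations remain in the strip, since $3B\epsilon<1/\kappa$. Each term of rFF moves by at most $2B\cdot3\kappa B\epsilon+\epsilon\kappa(1+B)\le8\kappa B^2\epsilon$. In total, each output row moves by at most $123\kappa m\sqrt dB^2\epsilon\le\Lambda\epsilon/4\le1/4$.

Projection onto the ball is $1$-Lipschitz. For the smooth normalization, let $x$ be real and $\|u\|\le1/4$. Then
\[
1+(x+u)^\top(x+u)=(1+\|x\|^2)(1+v),\qquad|v|\le\|u\|+\|u\|^2\le\tfrac54\|u\|<\tfrac12 .
\]
The principal branch satisfies $|(1+v)^{-1/2}|\le\sqrt2$ and $|(1+v)^{-1/2}-1|\le\sqrt2|v|$. The normalized row thus moves by at most $4\|u\|$.

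One block followed by a normalization therefore multiplies $\epsilon$ by at most $\Lambda$. In the smooth case, all operations are holomorphic on the ranges just described. Induction over the layers proves the lemma.
\end{proof}

To prove the proposition, assign each parameter to a nearest point $\theta_0$ of a $\rho$-net. Note that $\sqrt N/\bar N\le\sigma/(n\sqrt{Nd})$.

For $\Mtf$, take $\rho=\Lambda^{-L}/\bar N$, $k=1$ and $\tilde F_\theta=F_{\theta_0}$. By Lemma~\ref{lem:pert}, the error in Frobenius norm is at most $\sqrt N/\bar N$.

For $\Msm$, take $\rho=\Lambda^{-L}/2$ and $k=\lceil\log_2\bar N\rceil$. Let $\tilde F_\theta(X)$ be the Taylor polynomial of degree $k$ at $\theta_0$. By Lemma~\ref{lem:pert}, the function
\[
z\mapsto F_{\theta_0+z(\theta-\theta_0)}(X)-F_{\theta_0}(X)
\]
is holomorphic on $|z|\le2$, and its Frobenius norm is at most $\sqrt N$ there. By Cauchy's estimate, its $j$-th Taylor coefficient has norm at most $\sqrt N2^{-j}$. The error at $z=1$ is therefore at most $\sqrt N2^{-k}\le\sqrt N/\bar N$.

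In both cases \eqref{eq:vol} gives $\log M+p\log(2kn)\le c\,\fe(\M)$. \qed

\subsection{Proof of Proposition~\ref{prop:mle}}\label{app:mle}

Let $M$, $k$ and $\tilde F_\theta$ be as in Proposition~\ref{prop:poly}.

\medskip\noindent\textbf{Step 1: Bound the error on the sample.}
Condition on $X_1,\dots,X_n$, and stack the standardized noises into a Gaussian vector $\xi$ of dimension at most $nNd$. Let $u_\theta$ stack the matrices $(F_\theta(X_i)-F^*(X_i))/\sigma$. Define $\tilde u_\theta$ in the same way, with $\tilde F_\theta$ in place of $F_\theta$. Then $\|u_\theta-\tilde u_\theta\|\le(nNd)^{-1/2}$.

Let $Y$ be the supremum of $0$ and all ratios $\langle\xi,\tilde u_\theta\rangle/\|\tilde u_\theta\|$ with $\tilde u_\theta\ne0$. Lemma~\ref{lem:width} gives $\E Y\le c\sqrt{\fe(\M)}$. Both $Y$ and $\|\xi\|$ are $1$-Lipschitz functions of $\xi$. Let $t=\sqrt{2\log(4/\delta)}$. By Gaussian concentration, with probability at least $1-\delta/2$,
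\[
Y\le c\sqrt{\fe(\M)}+t,\qquad\|\xi\|\le\sqrt{nNd}+t .
\]
Let $u$ be the vector $u_\theta$ corresponding to $\hat F$. Since $\hat F$ fits the data at least as well as $F^*$,
\[
\|u\|^2\le2\langle\xi,u\rangle\le2Y(\|u\|+1)+2(1+t).
\]
Thus $\|u\|^2\le c\,[\fe(\M)+\log(1/\delta)]$, which gives \eqref{eq:mlea}.

\medskip\noindent\textbf{Step 2: Pass from the sample to the population.}
Consider the sets
\[
E_{\theta,\tau}=\{X:\|\tilde F_\theta(X)-F^*(X)\|_\Fr^2>\sigma^2\tau\},\qquad\theta\in\Theta,\ \tau\in[0,1].
\]
On each cell, membership of a fixed $X$ is decided by a polynomial in $(\theta,\tau)$ of degree at most $2k$. By Lemma~\ref{lem:warren}, these sets induce at most $M(8ek(2n+1))^{p+1}$ subsets of any $2n$ points. By Lemma~\ref{lem:vc}, with probability at least $1-\delta/2$,
\[
\nu(E_{\theta,\tau})\le2\nu_n(E_{\theta,\tau})+c\,\frac{\fe(\M)+\log(1/\delta)}n\qquad\text{for all }\theta,\tau ,
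\]
where $\nu_n$ is the empirical measure of the $X_i$.

Integrating over $\tau$ gives the same inequality for the expectations of
\[
\tilde\ell_\theta=\min\{1,\|\tilde F_\theta-F^*\|_\Fr^2/\sigma^2\}.
\]
Finally, $\ell_{F_\theta}\le2\tilde\ell_\theta+2/n$ and $\tilde\ell_\theta\le2\ell_{F_\theta}+2/n$ pointwise. This gives \eqref{eq:mleb}. To avoid questions of measurability, one may use countable dense sets of $\theta$ and $\tau$ throughout, because both sides of \eqref{eq:mleb} are continuous in $\theta$. \qed

\subsection{Technical Lemmas}

\begin{lemma}[Warren \cite{warren}]\label{lem:warren}
Let $g_1,\dots,g_s$ be real polynomials of degree at most $k\ge1$ in $p$ variables. As $\theta$ ranges over $\R^p$, the vector $(\ind\{g_i(\theta)>0\})_{i\le s}$ takes at most $(4ek(1+s/p))^p$ values.
\end{lemma}

Warren's theorem bounds the number of strict sign patterns by $(4eks/p)^p$ for $s\ge p$. The form above follows by adding $p$ constant polynomials and subtracting a sufficiently small positive number from each $g_i$.

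\begin{lemma}[Relative deviation inequality \cite{ast}]\label{lem:vc}
Suppose that a class of sets induces at most $G$ subsets of any $2n$ points. With probability at least $1-\delta$, every set $E$ in the class satisfies
\[
\nu(E)-\nu_n(E)\le2\sqrt{\nu(E)\log(4G/\delta)/n}.
\]
In particular, $\nu(E)\le2\nu_n(E)+4\log(4G/\delta)/n$.
\end{lemma}

The last lemma combines Warren's theorem with Dudley's sampling argument \cite{dudley}. Related covering bounds, which involve the ambient dimension, are in \cite{zk}.

\begin{lemma}\label{lem:width}
Let $\mathcal U$ be a subset of a Euclidean space, contained in the union of $M$ images of $\R^p$ under polynomial maps of degree at most $k\ge1$. Let $\mathcal V=\{0\}\cup\{u/\|u\|:u\in\mathcal U,\ u\neq0\}$. For a standard Gaussian vector $\xi$,
\[
\E\sup_{v\in\mathcal V}\langle\xi,v\rangle\le c\sqrt{\log M+p\log(2k)} .
\]
\end{lemma}

\begin{proof}
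Take $J\ge2$ unit vectors that come from one polynomial image and have mutual distances at least $\epsilon\in(0,2]$. A Gaussian hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. By a union bound, some collection of $s=\lceil2\pi\log J/\epsilon\rceil$ hyperplanes separates all pairs.

The side on which $u/\|u\|$ lies is decided by a polynomial of degree at most $k$ in the parameter. Write $x=(\log J)/p$. Lemma~\ref{lem:warren} gives
\[
e^x\le4ek\Big(2+\frac{2\pi x}\epsilon\Big)\le\frac{8\pi ek}\epsilon(1+x)\le\frac{16\pi ek}\epsilon\,e^{x/2}.
\]
Hence $\log J\le2p\log(140k/\epsilon)$. The logarithm of the $\epsilon$-covering number of $\mathcal V$ is therefore at most $\log(2M)+2p\log(140k/\epsilon)$. Dudley's entropy integral bounds the expected supremum by
\[
c\int_0^2\sqrt{\log(2M)+2p\log(140k/\epsilon)}\,\mathrm d\epsilon\le c\sqrt{\log M+p\log(2k)} .\qedhere
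\]
\end{proof}

\end{document}
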